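# A Study of Neural Collapse without Normalization: Linear Programming Bound, E₈ and the Leech Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. argue that cross-entropy with weak weight decay leads to a frame of minimized maximal correlation when classes outnumber feature dimensions. We ask how far the margin of this frame can be improved, since weight decay forces neither equal norms nor self-duality. We prove that, under an explicit condition on the auxiliary polynomial, Delsarte's linear programming bound holds with no loss when only the *average* squared norm is bounded. This gives the exact optimal margin at every non-simplex sharp configuration of dimension at least six in Cohn and Kumar's list, and shows that all optimizers are self-dual unit norm frames. The cases include the E₈ roots, the Leech minimal vectors, maximal equiangular tight frames with their negatives, and an infinite family with about $d^{4/3}$ classes in dimension $d$. In each case, *Generalized Neural Collapse* holds at the global minimizers as weight decay vanishes.

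## 1 Introduction

Take a classifier with $C$ classes and $d$-dimensional features. For $C\le d+1$, *Neural Collapse* [2] is well understood in the unconstrained feature model: the features of a class merge with its classifier, and the classifiers form a regular simplex [3, 4]. For $C>d+1$, Liu et al. [5] proposed that the classifiers become maximally separated on a sphere. Gao et al. [1, Theorem 3.2] state this for the model with weight decay.

Their argument passes to a maximum margin problem, and then substitutes classifiers that equal the features and share one norm. Equality of the norms is asserted rather than derived. Weight decay charges only for the sum of squared norms, so a competitor may move norm between classes or tilt features away from classifiers. This can increase the margin, as Section 4 shows. Later exact results for $C>d+1$ place every vector on the unit sphere by assumption [6, 7].

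**First Contribution** We prove a lower bound on the average squared norm needed to reach a given margin. It has the same value as the linear programming bound for unit vectors, but assumes nothing about individual norms or self-duality.

**Second Contribution** We show that the bound is attained, and determine all optimizers, for the frames in Table 1. For example, with 240 classes in $\mathbb R^8$ the only optimizer is the E₈ root system. With 196560 classes in $\mathbb R^{24}$ it is the set of Leech minimal vectors. To our knowledge, no optimum with $d\ge3$ and $C>2d$ was previously known for this model.

## 2 Preliminary

### 2.1 Neural Collapse

We follow the notation of [1]. There are classifiers $M_y\in\mathbb R^d$ and features $z_{y,i}\in\mathbb R^d$, with $y\in[C]$, $i\in[N/C]$ and $C\ge2$. Define the *energy* and the *margin* by
$$
\mathcal E=\frac1{2C}\sum_y\|M_y\|^2+\frac1{2N}\sum_{y,i}\|z_{y,i}\|^2,\qquad
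p_{\min}=\min_{y\ne y',\,i}\langle M_y-M_{y'},z_{y,i}\rangle .
$$
With the weight decay factors $\omega$ and $\lambda=\omega N/C$ of [1], the objective is
$$
\mathcal L_\omega(M,Z)=-\sum_{y,i}\log\frac{\exp\langle M_y,z_{y,i}\rangle}{\sum_{y'}\exp\langle M_{y'},z_{y,i}\rangle}+\omega N\mathcal E .
$$
Other ratios $\lambda/\omega$ reduce to this one by rescaling $(M,Z)\mapsto(aM,Z/a)$.

**Definition 2.1 (Optimal Margin).** $\gamma^\star(d,C)$ is the maximum of $p_{\min}$ subject to $\mathcal E=1$.

### 2.2 Frame Theory

**Definition 2.2 (Collapsed Frame).** The pair $(M,Z)$ is a *collapsed $c$-frame* if, for all $y\ne y'$ and all $i$,
$$
z_{y,i}=M_y,\qquad \|M_y\|=1,\qquad \langle M_y,M_{y'}\rangle\le c .
$$

Such a pair has energy $1$ and margin at least $1-c$. With the smallest possible $c$, it expresses conclusions NC1–NC3 of [1, Theorem 3.2]. As in that theorem, correlations are signed.

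For $d\ge3$, the monic Gegenbauer polynomials are defined by $Q_0=1$, $Q_1=u$ and
$$
uQ_l=Q_{l+1}+e_lQ_{l-1},\qquad e_l=\frac{l(l+d-3)}{(2l+d-2)(2l+d-4)}. \tag{1}
$$

**Theorem 2.3 (Schoenberg [10]).** For unit vectors $x_i\in\mathbb R^d$, real numbers $a_i$ and every $l\ge0$, we have $\sum_{i,j}a_ia_jQ_l(\langle x_i,x_j\rangle)\ge0$.

This yields the linear programming bound [11]. Suppose $f=\sum f_lQ_l$ has $f_0>0$, all $f_l\ge0$, and $f\le0$ on $[-1,c]$. Then at most $f(1)/f_0$ unit vectors have pairwise correlations at most $c$.

**Motivation** The bound is attained by the *sharp configurations* of Cohn and Kumar [14]. It shows that these frames beat other unit norm frames. We need them to beat every pair $(M,Z)$ of the same energy.

## 3 Main Results

The proofs are given in the Appendix.

### 3.1 Warmup: Packing Perspective

Any classifier with positive margin gives a packing on the sphere, in which each class has its own size $t_y$. Put
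$$\varphi(t)=\frac{2}{1+t^2}.$$

**Lemma 3.1 (Reduction to the Sphere).** Suppose $\langle M_y-M_{y'},z_y\rangle\ge\tau>0$ for all $y\ne y'$. If $\|M_y\|<2$, choose $t_y>0$ so that $x_y=(M_y+t_yz_y)/2$ is a unit vector. Otherwise put $t_y=0$. Then
$$
\tfrac12\big(\|M_y\|^2+\|z_y\|^2\big)\ge\varphi(t_y)\quad\text{for all }y, \tag{2}
$$
$$
\langle x_y,x_{y'}\rangle\le1-\tau\,\frac{t_y+t_{y'}}2\quad\text{for }y\ne y'\text{ with }t_y,t_{y'}>0. \tag{3}
$$

If every $t_y\ge1$, the classical bound applies to the $x_y$. An energy bound controls only the average of $\varphi(t_y)$, so we must rule out a gain from mixing small and large sizes.

### 3.2 Linear Programming Perspective

**Definition 3.2 (Admissible Polynomial).** Let $d\ge3$, $c<1$ and $\tau=1-c$. Let $g=\sum_{l=0}^m g_lQ_l$ be nonnegative on $[-1,1]$, with all $g_l>0$. Write
$$
f(u)=(u-c)g(u)=\sum_lf_lQ_l(u),\qquad r_l=\frac{f_l}{\tau g_l}\quad(0\le l\le m),\qquad \alpha=r_0 .
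$$
We call $g$ *admissible* for $(d,c)$ if $r_1,\dots,r_m\ge\beta$, where either

- **(i)** $0<\alpha\le2/11$ and $\beta=2\alpha/(1+\alpha)$, or
- **(ii)** $\alpha=1/5$ and $\beta=1/2$.

**Theorem 3.3 (Linear Programming Bound without Normalization).** Let $g$ be admissible for $(d,c)$. If $\mathcal E\le1$ and $p_{\min}\ge1-c$, then
$$C\le f(1)/f_0 .$$
If equality holds, then $(M,Z)$ is a collapsed $c$-frame.

**Remark 3.4.** By homogeneity, every model with $C\ge f(1)/f_0$ classes obeys the lower bound $\mathcal E\ge p_{\min}/(1-c)$.

Levenshtein's bound of degree three [12] carries over in every dimension $d\ge21$.

**Corollary 3.5.** Let $d\ge21$ and $0\le c<1/\sqrt d$. If $\gamma^\star(d,C)\ge1-c$, then
$$
C\le\frac{d(1-c)\,(2+(d+1)c)}{1-dc^2}. \tag{4}
$$

**Theorem 3.6 (Frames That Cannot Be Improved).** For every $(d,C,c)$ in Table 1,
$$\gamma^\star(d,C)=1-c,$$
and the maximizers are exactly the collapsed $c$-frames.

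| Frame | $d$ | $C$ | $c$ |
|---|---|---|---|
| Cross-polytope | $d\ge6$ | $2d$ | $0$ |
| Schläfli | 6 | 27 | $1/4$ |
| Equiangular tight frame of $d(d+1)/2$ vectors with its negatives, whenever one exists (e.g. $d=7,23$) | $d\ge7$ | $d(d+1)$ | $1/\sqrt{d+2}$ |
| E₈ roots | 8 | 240 | $1/2$ |
| Kissing configuration of McLaughlin | 21 | 162 | $1/7$ |
| Higman–Sims | 22 | 100 | $1/11$ |
| McLaughlin | 22 | 275 | $1/6$ |
| Kissing configuration of the next row | 22 | 891 | $1/4$ |
| Kissing configuration of the next row | 23 | 4600 | $1/3$ |
| Leech minimal vectors | 24 | 196560 | $1/2$ |
| Isotropic subspaces, $k\ge3$ a prime power | $k(k^2-k+1)$ | $(k+1)(k^3+1)$ | $1/k^2$ |

*Table 1. Apart from simplices, these include all configurations with $d\ge6$ in [14, Table 1], to which we refer for their existence.*

**Remark 3.7.** The general bound of Ji et al. [3] is $\gamma^\star\le C/(C-1)$, which does not depend on $d$. For E₈ and Leech it exceeds $1$, while the true value is $1/2$. The antipodal rows of Table 1 also consist of Grassmannian frames in the sense of absolute correlation, together with their negatives.

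### 3.3 Optimization Perspective

**Theorem 3.8 (Generalized Neural Collapse).** Fix $N$ and a row of Table 1. Let $(M^\omega,Z^\omega)$ satisfy $\mathcal L_\omega\le(1+o(1))\min\mathcal L_\omega$ as $\omega\to0$, and let $\rho^2$ be its energy. Then
$$\rho^2\sim\frac{\log(1/\omega)}{1-c},$$
and the distance from $(M^\omega,Z^\omega)/\rho$ to the set of collapsed $c$-frames tends to $0$.

**Remark 3.9.** Bannai and Sloane [15] proved that the unit norm frames with $c=1/2$ and $(d,C)=(8,240)$ or $(24,196560)$ are unique up to an orthogonal map and a relabeling. So in these cases the two equivalences studied in [1, Section 4] are the only freedom left at the optimum.

**Remark 3.10.** The theorem concerns global and nearly global minimizers. It does not claim that gradient descent reaches them from an arbitrary initialization.

## 4 Further Exploration

**Does every frame of minimized maximal correlation have optimal margin?**

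It does not, for an elementary reason. Let $d\ge3$ and $C=2d-1$. By Rankin's bound [16], any $d+2$ unit vectors in $\mathbb R^d$ contain a pair with nonnegative correlation. Hence collapsed frames have margin at most $1$.

Now let $x_y$ be all but one of the vertices of the cross-polytope. Their mean $\bar x$ has norm $1/C$. The choice $M_y=x_y-\bar x$, $z_{y,i}=x_y$ has margin $1$ and energy $1-1/(2C^2)$. Thus $\gamma^\star(d,2d-1)>1$, and by Lemma E.1 the normalized global minimizers do not approach collapsed frames.

So the conclusion of Theorem 3.8 can fail after one class is removed. Optimality among unit norm frames is not enough to imply it.

Two questions remain open here. Our admissibility condition does not cover the sharp configurations with $(d,C)=(3,12)$ and $(5,16)$. We also do not know whether Theorem 3.3 holds for every polynomial allowed in the classical bound.

## 5 Conclusion

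We extended the linear programming bound from unit norm frames to arbitrary classifiers and features of bounded average squared norm. At the parameters of Table 1, unequal norms and misaligned features cannot improve the margin of the frame proposed in [1]. There, equal norms and self-duality follow from optimality.

## A Related Work

Ji et al. [3] connected the unconstrained model to a minimum-norm separation problem, equivalent to Definition 2.1, and solved it when a simplex fits. Garrod et al. [9] study a deep version of the model.

For unit vectors, Lu and Steinerberger [8] obtained uniformity as $C\to\infty$. Jiang et al. [6] introduced *softmax codes*, the margin maximizers when all features and classifiers are unit vectors. They also report experiments in which weight decay produces unequal norms. Alcala et al. [7] classified softmax codes for $d+2\le C\le2d$ and asked about $C>2d$. Unit vectors have energy $1$, so Theorem 3.6 also answers their question at the parameters of Table 1.

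Several ingredients below are borrowed. The map $M+tz$ in Lemma 3.1 is a form of Minty's parametrization of monotone sets [17]. The polynomials in Appendix D are those of Levenshtein [12] and Odlyzko and Sloane [13]. Lemma E.1 is a standard regularization argument [19]. Positive definite kernels for packings of several sizes appear in de Laat et al. [18], who optimize them numerically. Our new step is an explicit kernel for a continuum of sizes that remains exactly tight.

## B Proof of Lemma 3.1

The margin is positive, so $z_y\ne0$ and $t_y$ exists. If $t_y=0$, then (2) follows from $\|M_y\|\ge2$. Otherwise Cauchy–Schwarz gives
$$4=\|M_y+t_yz_y\|^2\le(1+t_y^2)(\|M_y\|^2+\|z_y\|^2),$$
which is (2). For (3), the inequality $\|v+w\|^2\ge4\langle v,w\rangle$ gives
$$
2-2\langle x_y,x_{y'}\rangle=\|x_y-x_{y'}\|^2\ge\langle M_y-M_{y'},\,t_yz_y-t_{y'}z_{y'}\rangle\ge\tau(t_y+t_{y'}).\qquad\blacksquare
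$$

## C Proof of Theorem 3.3

### C.1 Lemmas

Put $L=f(1)/f_0$ and $\kappa=1-\alpha/\beta\in(0,1)$. For $t\ge1-\beta$, let
$$b(t)=\sqrt{1+(t-1)/\beta}.$$
For $0<\theta<\sqrt\kappa$, define a weight on sizes by
$$
\psi_\theta(t)=\frac{(b(t)-\theta)_+^2}{(1-\kappa)(1-\theta^2/\kappa)\,t}\quad(t\ge1-\beta),\qquad \psi_\theta(t)=0\quad(0\le t<1-\beta).
$$
The first lemma bounds the total weight of a packing. The second compares weight with energy.

**Lemma C.1 (Weighted Packing Bound).** Let $g$ be admissible. Suppose $(x_i,t_i)$ satisfy (3) and some $t_i\ge1$. Then $\sum_i\psi_\theta(t_i)\le L$ for some $\theta\in(0,\sqrt\kappa)$.

**Lemma C.2 (Weight versus Energy).** Let $(\alpha,\beta)$ be as in (i) or (ii). For every $\theta\in(0,\sqrt\kappa)$ there is $K>0$ such that
$$
\psi_\theta(t)\ge1+K(1-\varphi(t))\quad\text{for all }t\ge0,
$$
with strict inequality for $t\ne1$.

### C.2 Proof of the Theorem

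First suppose there is one feature per class. Apply Lemma 3.1 with $\tau=1-c$. By (2), $\sum_y\varphi(t_y)\le C$, so some $t_y\ge1$. Lemmas C.1 and C.2 give
$$
L\ge\sum_y\psi_\theta(t_y)\ge C+K\sum_y(1-\varphi(t_y))\ge C .
$$
If $C=L$, strictness forces every $t_y=1$. Then $\|M_y+z_y\|=2$. Also, (2) and $\mathcal E\le1$ force $\|M_y\|^2+\|z_y\|^2=2$ for every $y$. By the parallelogram law, $M_y=z_y$ is a unit vector. The margin condition now reads $\langle M_y,M_{y'}\rangle\le c$.

In general, let $\mathcal E_i$ be the energy of the one-feature model $(M_y,z_{y,i})_{y\in[C]}$. The mean of the $\mathcal E_i$ is $\mathcal E$, so some $\mathcal E_i\le1$, and hence $C\le L$. If $C=L$, the previous paragraph excludes $\mathcal E_i<1$. So all $\mathcal E_i=1$, and that paragraph applies to every $i$. $\blacksquare$

### C.3 Proof of Lemma C.1

Keep only the indices with $t_i\ge1-\beta$, since the others have weight zero. Write $b_i=b(t_i)$ and $u_{ij}=\langle x_i,x_j\rangle$. For $i\ne j$, (3) and $2b_ib_j\le b_i^2+b_j^2$ give
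$$
u_{ij}-c-\tau\beta+\tau\beta\,b_ib_j\le0 .
$$
For $i=j$ the left side equals $\tau t_i$.

Take any $a_i\ge0$, multiply by $a_ia_jg(u_{ij})\ge0$, and sum:
$$
\sum_{i,j}a_ia_j\,(f-\tau\beta g)(u_{ij})+\tau\beta\sum_{i,j}a_ib_i\,a_jb_j\,g(u_{ij})\le f(1)\sum_ia_i^2t_i .
$$
The Gegenbauer coefficients of $f-\tau\beta g$ are $\tau g_l(r_l-\beta)\ge0$ for $1\le l\le m$, and $g_m>0$ for $l=m+1$. Its constant coefficient is $-\tau\beta\kappa g_0$.

Put $A=\sum a_ib_i$ and $B=\sum a_i$. By Theorem 2.3, the left side is at least $\tau\beta g_0(A^2-\kappa B^2)$. Since $f(1)=L\tau\alpha g_0$, we obtain
$$
A^2-\kappa B^2\le(1-\kappa)L\sum_ia_i^2t_i . \tag{5}
$$

Now choose $a_i=(b_i-\theta)_+/t_i$ with $0\le\theta\le\sqrt\kappa$. Some $b_i\ge1$, so $A$ and $B$ are positive continuous functions of $\theta$, and $A>\theta B$. Thus $\theta A-\kappa B$ is negative at $\theta=0$ and positive at $\theta=\sqrt\kappa$. At a zero between them,
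$$
A^2-\kappa B^2=A^2(1-\theta^2/\kappa),\qquad \sum_ia_i^2t_i=A-\theta B=A(1-\theta^2/\kappa).
$$
So (5) gives $A\le(1-\kappa)L$. Finally $a_i^2t_i=(b_i-\theta)_+^2/t_i$, and therefore $\sum_i\psi_\theta(t_i)=A/(1-\kappa)\le L$. $\blacksquare$

### C.4 Proof of Lemma C.2

**Step 1: the constant.** Write
$$\theta=\kappa p,\qquad q=1-p,\qquad D=1-\kappa p^2>0,\qquad \sigma=(1-\alpha)/\kappa .$$
Then $\sigma=2$ in case (i) and $\sigma=4/3$ in case (ii). Put
$$
h=\sigma-\tfrac12-(\tfrac12-\alpha)p^2,\qquad K=\frac{\kappa h}{\alpha D}.
$$
Since $p^2<1/\kappa$, we have $h>(1/\kappa-1)/2>0$, so $K>0$.

It suffices to treat $t\ge t_\theta$, where $t_\theta=1-\beta+\beta\theta^2<1$. Indeed, $\psi_\theta$ vanishes on $[0,t_\theta]$, while $1-\varphi$ is increasing.

**Step 2: an identity.** For $t\ge t_\theta$, put
$$
b=b(t),\qquad\delta=t-1=\beta(b^2-1),\qquad\nu=\frac{\delta^2}{1+t^2},\qquad s=\beta+\frac\delta2=\frac{\beta(b^2+1)}2 .
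$$
Direct expansion gives
$$
\begin{aligned}
t(1-\varphi(t))&=\delta+\nu,\\
\alpha Dt\,\psi_\theta(t)=\beta(b-\theta)^2&=\beta(1-\theta)^2+(1-\theta)\delta+\theta\beta(b-1)^2,\\
\beta(1-\theta)^2-\alpha D&=\kappa\beta q^2,\\
1-\theta-\alpha D-\kappa h&=\kappa q^2/2 .
\end{aligned}
$$
Combining these,
$$
\frac{\alpha Dt}{\kappa}\Big[\psi_\theta(t)-1-K(1-\varphi(t))\Big]=q^2s+p\beta(b-1)^2-h\nu . \tag{6}
$$
At $t=1$ this equals $q^2\beta\ge0$.

For $t\ne1$, use $\beta(b-1)^2=\delta^2/(\beta(b+1)^2)\ge\delta^2/(4s)$. With
$$X=\frac s\nu,\qquad Y=\frac{1+t^2}{4s},$$
the right side of (6) is at least $\nu F$, where
$$
\begin{aligned}
F&=q^2X+pY-\sigma+\tfrac12+(\tfrac12-\alpha)p^2\\
&=(X+\tfrac12-\alpha)q^2-(Y+1-2\alpha)q+(Y+1-\alpha-\sigma).
\end{aligned}
$$
It remains to prove $F>0$. The first form shows that, for fixed $p>0$ and $\sigma$, $F$ is nondecreasing in $X$ and $Y$ and decreasing in $\alpha$.

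Put $T=(1+t^2)/(2|\delta|)$. Then $XY=T^2$. Since $\delta\ge-\beta$, we have $s\ge|\delta|/2$, and hence $X\ge T$. For $\delta>0$,
$$T=1/\delta+1+\delta/2\ge1+\sqrt2 .$$
For $-\beta\le\delta<0$, the smallest value of $T$ occurs at $\delta=-\beta$.

**Step 3: case (i).** Here $\beta\le4/13$, so $T\ge\min(1+\sqrt2,\,125/52)>2.4$. Also $4s\le2t-10/13$, and
$$
1+t^2-1.45\,(2t-10/13)=(t-1.45)^2+\tfrac{55}{26}-1.45^2>0 .
$$
Therefore $X\ge2.4$, $XY\ge5.76$ and $Y\ge1.45$.

If $Y>2.4$, lower $(X,Y)$ to $(2.4,2.4)$. Otherwise lower $X$ to $5.76/Y$. Then raise $\alpha$ to $2/11$. None of these changes increases $F$. So it suffices to show, for $Y\in[1.45,2.4]$, that
$$
\Big(\frac{5.76}Y+\frac7{22}\Big)q^2-\Big(Y+\frac7{11}\Big)q+\Big(Y-\frac{13}{11}\Big)>0 .
$$
The negative of the discriminant is
$$
H(Y)=4\Big(\frac{5.76}Y+\frac7{22}\Big)\Big(Y-\frac{13}{11}\Big)-\Big(Y+\frac7{11}\Big)^2 .
$$
This function is concave for $Y>0$, and $H(1.45)>0.24$, $H(2.4)>4$. So $H>0$ on the whole interval, and $F>0$.

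**Step 4: case (ii).** Here $s=t/2$, so $Y\ge1$. Also $X\ge T\ge5/4$. Hence
$$F\ge\tfrac{31}{20}q^2-\tfrac85q+\tfrac7{15}.$$
The discriminant is $-1/3$, so $F>0$. $\blacksquare$

## D Proofs of Corollary 3.5 and Theorem 3.6

For each row of Table 1 we give an admissible $g$ with $f(1)/f_0=C$. This proves Theorem 3.6, for three reasons:

- The listed frame shows $\gamma^\star\ge1-c$.
- A larger margin could be rescaled to margin $1-c$ with $\mathcal E<1$, contradicting the equality case of Theorem 3.3.
- The same equality case identifies the maximizers.

By (1), with $g_{-1}=g_{m+1}=0$,
$$
r_l=\frac{R_l-c}{1-c},\qquad R_l=\frac{g_{l-1}+e_{l+1}g_{l+1}}{g_l},\qquad \frac{f(1)}{f_0}=\frac{g(1)}{\alpha g_0}. \tag{7}
$$
Every $g$ below is visibly nonnegative on $[-1,1]$. In case (i), the condition $r_l\ge2\alpha$ is sufficient for $r_l\ge\beta$.

### D.1 Cross-Polytopes

Take $c=0$ and $g=1+u$. Then $\alpha=1/d\le1/6$, $r_1=1$ and $f(1)/f_0=2d$.

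### D.2 The Bound of Degree Three

Let $d\ge21$ and $0\le c<1/\sqrt d$. Take $g=(u+a)^2$ with $a=(1+c)/(1+dc)$. Then $c=(1-a)/(da-1)$, and
$$da^2-1=\frac{(d-1)(1-dc^2)}{(1+dc)^2}>0.$$
The coefficients are $(g_0,g_1,g_2)=(a^2+1/d,\ 2a,\ 1)$. Put $n=\sqrt d>4.5$ and $v=an>1$. By the arithmetic–geometric mean inequality,
$$
R_0=\frac{2a}{1+da^2}\le\frac1n,\qquad R_1=\frac{a^2+3/(d+2)}{2a}\ge\sqrt{\frac3{d+2}}>\frac{1.6}n .
$$
Also $R_2=2a>2/n$. Next,
$$
0<R_0-c=\frac1n\cdot\frac{(n+v)(v^2-1)}{(nv-1)(v^2+1)}<\frac{0.6}n .
$$
To check the last inequality, note that $(n+v)/(nv-1)$ decreases in $n$. At $n=4.5$ we have
$$
0.6(4.5v-1)(v^2+1)-(4.5+v)(v^2-1)=1.7(v-2)^2(v+1)+3.7v-2.9>0 .
$$
Thus $R_l-R_0>R_0-c$ for $l=1,2$, which means $r_l>2\alpha$. Moreover $0<\alpha<0.6/(n-1)<2/11$, so $g$ is admissible.

Substituting in (7) gives
$$\frac{f(1)}{f_0}=\frac{d(1-c)(1+a)(da-1)}{da^2-1},$$
which is the right side of (4). This proves Corollary 3.5.

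At $(d,c)=(21,\frac17),(22,\frac1{11}),(22,\frac16)$ the value is $162$, $100$, $275$, respectively. At $(k(k^2-k+1),k^{-2})$ it is $(k+1)(k^3+1)$.

### D.3 Equiangular Tight Frames

Let $c=1/\sqrt{d+2}\le1/3$ and $g=(u+1)(u+c)^2$. Then
$$
(g_0,g_1,g_2,g_3)=\Big(\tfrac2d(1+c-c^2),\ 2c(1+2c),\ 1+2c,\ 1\Big).
$$
From (7),
$$
R_0-c=\frac{c^2(1+c)}{1+c-c^2},\qquad R_1-c=\frac{c(1+c)}{1+2c},\qquad R_2,R_3\ge2c\ge R_1 .
$$
Hence $\alpha=c^2(1+c)/(1-2c^2+c^3)$. This increases on $(0,1/3]$ and equals $2/11$ at $c=1/3$. The condition $r_1\ge2\alpha$ is equivalent to $1-c-5c^2\ge0$, which holds. Finally, $f(1)/f_0=d(1-c^2)/c^2=d(d+1)$.

### D.4 The Five Remaining Frames

The coefficients in Table 2 follow from (1), or from the expansion
$$
u^n=\sum_{l+2j=n}\frac{n!}{2^j\,j!\,l!}\ \frac{Q_l(u)}{\prod_{i=0}^{j-1}(d+2l+2i)} .
$$

| $(d,C)$ | $g(u)$ | $g_0,g_1,\dots$ |
|---|---|---|
| $(6,27)$ | $(u+\frac12)^2$ | $\frac5{12},1,1$ |
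| $(8,240)$ | $(u+1)(u+\frac12)^2u^2$ | $\frac{17}{160},\frac12,\frac54,\frac{55}{28},2,1$ |
| $(22,891)$ | $(u+\frac12)^2(u+\frac18)^2$ | $\frac{93}{2816},\frac{15}{64},\frac{621}{832},\frac54,1$ |
| $(23,4600)$ | $(u+1)(u+\frac13)^2u^2$ | $\frac{14}{1035},\frac{26}{225},\frac{13}{27},\frac{293}{261},\frac53,1$ |
| $(24,196560)$ | $(u+1)(u+\frac12)^2u^2(u^2-\frac1{16})^2$ | $\frac{35}{106496},\frac{15}{3584},\frac{195}{7168},\frac{2015}{17408},\frac{789}{2176},\frac{3705}{4352},\frac{14}9,\frac{315}{152},2,1$ |

*Table 2. Polynomials and their Gegenbauer coefficients.*

Formula (7) then gives Table 3.

| $(d,C)$ | $\alpha$ | $\beta$ | $r_1$ | lower bounds on $r_2,r_3,\dots$ |
|---|---|---|---|---|
| $(6,27)$ | $1/5$ | $1/2$ | $1/2$ | 1 |
| $(8,240)$ | $3/17$ | $3/10$ | $3/10$ | 0.42, 0.70, 1.18, 3 |
| $(22,891)$ | $3/31$ | $3/17$ | $5/26$ | 0.32, 0.59, 1.33 |
| $(23,4600)$ | $2/35$ | $4/37$ | $2/13$ | 0.21, 0.41, 0.63, 2 |
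| $(24,196560)$ | $3/49$ | $3/26$ | $3/26$ | 0.14, 0.21, 0.27, 0.39, 0.52, 0.82, 1.25, 3 |

*Table 3. Fractions are exact. Decimals are rounded down.*

The first row satisfies (ii), and the others satisfy (i). In every row $g(1)/(\alpha g_0)=C$. $\blacksquare$

## E Proof of Theorem 3.8

The theorem follows from Theorem 3.6, compactness of $\{\mathcal E=1\}$, and the next lemma.

**Lemma E.1.** Fix $d\ge2$, $C$ and $N$. Suppose $\mathcal L_\omega(M^\omega,Z^\omega)\le(1+o(1))\min\mathcal L_\omega$ as $\omega\to0$. Then $\mathcal E\sim\log(1/\omega)/\gamma^\star$, and every limit point of $(M^\omega,Z^\omega)/\sqrt{\mathcal E}$ has margin $\gamma^\star$.

*Proof.* Distinct unit vectors show that $\gamma^\star>0$. Put $\ell=\log(1/\omega)$, and scale a maximizer to energy $\ell/\gamma^\star$. Its margin is $\ell$, so its cross-entropy is at most $N(C-1)\omega$. Hence
$$\mathcal L_\omega(M^\omega,Z^\omega)\le(1+o(1))\,\omega N\ell/\gamma^\star .$$
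Both terms of $\mathcal L_\omega$ are nonnegative, so each obeys this bound. The penalty term gives $\mathcal E\le(1+o(1))\ell/\gamma^\star$. The cross-entropy is at least $\log(1+e^{-p_{\min}})$, which gives $p_{\min}\ge(1-o(1))\ell$.

Since $p_{\min}\le\gamma^\star\mathcal E$, we obtain $\mathcal E\sim\ell/\gamma^\star$ and $p_{\min}/\mathcal E\to\gamma^\star$. The margin is continuous and homogeneous of degree two, which finishes the proof. $\blacksquare$
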